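\documentclass[11pt,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\HT}{{\mathcal{H}_T}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Proximity Operators and Pseudo-Inverses:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a bounded linear operator $T\colon\HH\to\KK$ with closed range between real
Hilbert spaces, a bias $b\in\KK$ and a proximity operator $\Prox$ on $\KK$.
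Hasannasab, Hertrich, Neumayer, Plonka, Setzer and Steidl proved that
$T^\dagger\Prox(T\cdot+b)$ is a proximity operator for an equivalent norm on $\HH$.
We prove this theorem in a few lines, by adding one expanded square to the variational
inequality of a proximal point and taking a supremum.
The proof needs neither Moreau's characterization of proximity operators nor
derivatives, conjugate functions or compactness.

A short additional argument identifies the underlying convex function.
It also corrects the way in which the bias enters the original formula.
\end{abstract}

\section{Introduction}

A standard way to denoise a signal is to compute its frame coefficients, shrink them,
and synthesize the result with the canonical dual frame.
This defines the operator $T^\dagger S_\lambda T$, where $T$ is the analysis operator,
$T^\dagger$ its Moore--Penrose inverse and $S_\lambda$ the soft shrinkage.
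For an orthonormal basis, this is the proximity operator of $\lambda\|T\cdot\|_1$.
For a redundant frame, it is not evident that it is a proximity operator at all.
Geppert and Plonka \cite{GP} showed by means of maximal cyclic monotonicity that in
finite dimensions it is one, provided that the norm is adapted to $T$.
Hasannasab et al.\ \cite[Thm.~3.3]{H} obtained the same conclusion for
\begin{equation}\label{eq:A}
A\coloneqq T^\dagger\prox_g(T\cdot+b),
\end{equation}
where $T$ is a bounded operator with closed range between real Hilbert spaces, $b$ is
any vector and $g$ is any proper, convex, lower semi-continuous function.
The operators \eqref{eq:A} are the layers of their proximal neural networks.

We know of three routes to this theorem.
The first one, taken in \cite[Thm.~3.3]{H}, rests on Moreau's theorem
\cite[Cor.~10c]{M} that a nonexpansive gradient of a convex function is a proximity
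operator. Its hypotheses are checked using the firm nonexpansiveness of $\prox_g$, the
differentiability of the Moreau envelope, the chain rule and a conversion of gradients
between two inner products.
Alternatively, the theorem can be reduced to the result of Combettes
\cite[Prop.~3.9, Rem.~3.10(iv)]{C18} that $L^*\prox_gL$ is a proximity operator if
$\|L\|\le1$. That result is again derived from Moreau's theorem.

The second route is the calculus of proximal compositions, see \cite[Ex.~3.6]{C23} and
\cite[Props.~3.2, 3.7, 3.10]{CC}. Here a candidate function is defined by conjugating a
Moreau envelope. Its convexity is deduced from duality theorems, and its proximity
operator is computed by subdifferential calculus.

The third route is the chain of partial minimizations in \cite[Thm.~3.4]{H}, which leads
to an infimal convolution. It is elementary, but it leaves the lower semi-continuity of
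the resulting function unchecked, and the formula it gives is valid only if $T^*b=0$,
see Remark~\ref{rem:bias}.

In this paper, we define the function as a supremum, so that it is convex and lower
semi-continuous by construction. Then only one inequality remains to be checked.
The sole tool from convex analysis is the variational inequality of a proximal point.
This inequality is the usual starting point for the facts about $\prox_g$ that the
first two routes take as given, and we include its short proof.

The ingredients themselves are known.
For $b=0$, our auxiliary function $G$ is the one that is partially minimized in
\cite[Thm.~3.4]{H} and, for contractions, in \cite[Prop.~3.2(i)]{CC}; these are the
closest earlier results. Its quadratic term appears for tight frames in \cite{CCS}, and
its counterpart for set-valued operators in \cite[Prop.~3.3(i)]{Cor} and
\cite[Prop.~3.11(i)]{CC}. That subgradients survive the passage to a closed convex hull
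is also classical, cf.\ \cite[Cor.~23.5.2]{R}.
Our contribution is to observe that these two ideas alone prove the theorem.

Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:main} contains the proof of the theorem, followed by the explicit form
of the function. We specialize to frames in Section~\ref{sec:frame} and conclude in
Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\HH$ and $\KK$ are real Hilbert spaces. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of either
space. The class $\Gamma_0(\HH)$ consists of the convex, lower semi-continuous functions
$f\colon\HH\to(-\infty,\infty]$ that are finite somewhere.
A \emph{proximity operator} on $\HH$ is a mapping of the form
\[
\prox_f(x)\coloneqq\argmin_{y\in\HH}\bigl\{\tfrac12\|x-y\|^2+f(y)\bigr\},
\qquad f\in\Gamma_0(\HH).
\]
The following variational inequality is standard, see \cite[Prop.~12.26]{BC}.

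\begin{lemma}\label{lem:vi}
Let $f\in\Gamma_0(\HH)$ and $x,p\in\HH$. Then $p=\prox_f(x)$ if and only if
\[
f(y)\ge f(p)+\langle x-p,y-p\rangle\qquad\text{for all }y\in\HH.
\]
\end{lemma}

\begin{proof}
Either condition implies $f(p)<\infty$. With $E\coloneqq\frac12\|x-\cdot\|^2+f$ and
$D(y)\coloneqq f(y)-f(p)-\langle x-p,y-p\rangle$, we have
$E(y)-E(p)=D(y)+\frac12\|y-p\|^2$.
If $D\ge0$, then $p$ is therefore the unique minimizer of $E$.
Conversely, let $p$ minimize $E$. Since $D$ is convex with $D(p)=0$, evaluating the
identity at $p+t(y-p)$ gives $0\le tD(y)+\frac{t^2}{2}\|y-p\|^2$ for $t\in(0,1)$.
Dividing by $t$ and letting $t\to0$ yields $D(y)\ge0$.
\end{proof}

From now on, $T\colon\HH\to\KK$ is a nonzero bounded linear operator with kernel $\NN(T)$
and closed range $\RR(T)$. Let $P_V$ be the orthogonal projection onto a closed subspace
$V$. The \emph{Moore--Penrose inverse} assigns to $z\in\KK$ the unique vector
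$T^\dagger z$ with
\begin{equation}\label{eq:mp}
T^\dagger z\perp\NN(T)\qquad\text{and}\qquad TT^\dagger z=P_{\RR(T)}z.
\end{equation}
It is linear and bounded, with range $\RR(T^*)$ and kernel $\NN(T^*)=\RR(T)^\perp$,
see \cite[Ch.~3]{BC}. We abbreviate
\[
Q\coloneqq\Id-TT^\dagger=P_{\NN(T^*)}.
\]
As in \cite{H}, the space $\HT$ is $\HH$ with the inner product
\[
\langle x,y\rangle_T\coloneqq\langle Tx,Ty\rangle/\|T\|^2+\langle x,P_{\NN(T)}y\rangle .
\]
The orthogonal decomposition $x=T^\dagger Tx+P_{\NN(T)}x$ shows that
$\|x\|_T\le\|x\|\le\|T\|\|T^\dagger\|\,\|x\|_T$.
Hence $\HT$ is a Hilbert space with the same topology as $\HH$.
Inserting \eqref{eq:mp} into the definition of the inner product gives
\begin{equation}\label{eq:adj}
\langle x,T^\dagger z\rangle_T=\langle Tx,z\rangle/\|T\|^2
\qquad\text{for all }x\in\HH,\ z\in\KK.
\end{equation}

\section{Concatenation of Proximity and Affine Operators}\label{sec:main}

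We first prove \cite[Thm.~3.3]{H}, under the same assumptions and for the same norm.

\begin{thm}\label{thm:main}
For every $g\in\Gamma_0(\KK)$ and every $b\in\KK$, the mapping
$A=T^\dagger\prox_g(T\cdot+b)$ is a proximity operator on $\HT$.
\end{thm}

\begin{proof}
Set
\[
G(z)\coloneqq\bigl(g(z)-\langle b,z\rangle+\tfrac12\|Qz\|^2\bigr)/\|T\|^2,\qquad z\in\KK,
\]
and let $f$ be the pointwise supremum of all convex, lower semi-continuous functions
$h\colon\HH\to(-\infty,\infty]$ with $h\circ T^\dagger\le G$.

Fix $x\in\HH$, and put $p\coloneqq\prox_g(Tx+b)$ and $a\coloneqq T^\dagger p=Ax$.
By Lemma~\ref{lem:vi} and by expanding a square, we have for all $z\in\KK$ that
\begin{align*}
g(z)-\langle b,z\rangle&\ge g(p)-\langle b,p\rangle+\langle Tx-p,z-p\rangle,\\
\tfrac12\|Qz\|^2&=\tfrac12\|Qp\|^2+\langle Qp,z-p\rangle+\tfrac12\|Q(z-p)\|^2.
\end{align*}
We add these lines and divide by $\|T\|^2$. As $Tx-p+Qp=T(x-a)$, identity \eqref{eq:adj}
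turns the result into
\begin{equation}\label{eq:key}
G(z)\ge\ell(T^\dagger z)+\frac{\|Q(z-p)\|^2}{2\|T\|^2},
\qquad\text{where}\quad \ell(y)\coloneqq G(p)+\langle x-a,y-a\rangle_T .
\end{equation}
Thus the continuous affine function $\ell$ is one of the functions $h$, so that
$f\ge\ell$. Moreover, $f(a)=f(T^\dagger p)\le G(p)<\infty$.
Consequently, $f\in\Gamma_0(\HT)$ and
\[
f(y)\ge f(a)+\langle x-a,y-a\rangle_T\qquad\text{for all }y\in\HH.
\]
By Lemma~\ref{lem:vi}, applied in $\HT$, this means $Ax=\prox_f(x)$.
Since $f$ does not depend on $x$, the proof is complete.
\end{proof}

The inequalities $\ell(a)\le f(a)\le G(p)=\ell(a)$ also provide the values of $f$ on the
range of $A$, namely
\begin{equation}\label{eq:values}
f(Ax)=G\bigl(\prox_g(Tx+b)\bigr),\qquad x\in\HH.
\end{equation}

\begin{remark}\label{rem:contraction}
The result of Combettes \cite[Rem.~3.10(iv)]{C18} has the same proof.
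Given a linear operator $L\colon\HH\to\KK$ with $\|L\|\le1$, replace $T$, $T^\dagger$,
$\|T\|^2$ and $\HT$ by $L$, $L^*$, $1$ and $\HH$.
Then \eqref{eq:adj} is the definition of $L^*$, and $Q=\Id-LL^*$ is self-adjoint and
positive semi-definite. With $\langle Q\,\cdot,\cdot\rangle$ in place of $\|Q\cdot\|^2$,
the proof above shows that $L^*\prox_g(L\cdot+b)$ is a proximity operator on $\HH$.
\end{remark}

Next, we determine $f$ on the whole space, which is not needed for
Theorem~\ref{thm:main}. Here we use two textbook facts, see
\cite[Ch.~2 and Thm.~9.1]{BC}: every bounded sequence in a Hilbert space has a weakly
convergent subsequence, and every convex, lower semi-continuous function is weakly lower
semi-continuous. Let $\iota_S$ be $0$ on the set $S$ and $\infty$ elsewhere, and let
\[
\tilde g(u)\coloneqq\inf_{w\in\NN(T^*)}\bigl\{g(u-w)+\tfrac12\|w\|^2\bigr\},\qquad u\in\KK,
\]
be the infimal convolution of $g$ with $\frac12\|\cdot\|^2+\iota_{\NN(T^*)}$.

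\begin{thm}\label{thm:explicit}
The function $f$ from the proof of Theorem~\ref{thm:main} satisfies
\begin{equation}\label{eq:inf}
f(y)=\inf\{G(z):T^\dagger z=y\},\qquad y\in\HH,
\end{equation}
and the infimum is attained whenever it is finite. Explicitly,
\begin{equation}\label{eq:explicit}
f(y)=\bigl(\tilde g(Ty+Qb)-\langle b,Ty\rangle-\tfrac12\|Qb\|^2\bigr)/\|T\|^2
+\iota_{\RR(T^*)}(y).
\end{equation}
For injective $T$ the last summand vanishes, and for surjective $T$ we have $Q=0$ and
$\tilde g=g$.
\end{thm}

\begin{proof}
1.~Let $F(y)$ be the infimum in \eqref{eq:inf}, where $\inf\emptyset=\infty$.
From $f\circ T^\dagger\le G$ we get $F\ge f>-\infty$.
Further, $F\circ T^\dagger\le G$, and $F$ is convex because $G$ is convex and $T^\dagger$
is linear. By the definition of $f$, the reverse inequality $F\le f$ follows once $F$ is
known to be lower semi-continuous.

So let $y_n\to y$ and $F(y_n)\le\alpha$ for some $\alpha\in\R$.
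Choose $z_n$ with $T^\dagger z_n=y_n$ and $G(z_n)\le\alpha+1/n$.
By \eqref{eq:key}, say for $x=0$, the sequence $(Qz_n)$ is bounded.
Hence $z_n=Ty_n+Qz_n$ is bounded as well, and a subsequence converges weakly to some $z$.
This limit satisfies $T^\dagger z=y$ and $G(z)\le\alpha$, so that $F(y)\le\alpha$.
This proves \eqref{eq:inf}. The choice $y_n=y$, $\alpha=F(y)$ shows that a finite infimum
is attained.

2.~The equation $T^\dagger z=y$ is solvable if and only if $y\in\RR(T^*)$.
In this case, its solutions are $z=Ty+Qb-w$ with $w\in\NN(T^*)$.
For these we have $Qz=Qb-w$ and thus
\[
\|T\|^2G(z)=g(Ty+Qb-w)+\tfrac12\|w\|^2-\langle b,Ty\rangle-\tfrac12\|Qb\|^2 .
\]
Taking the infimum over $w$ gives \eqref{eq:explicit}.
Finally, $\RR(T^*)=\HH$ for injective $T$, and $\NN(T^*)=\{0\}$ for surjective $T$.
\end{proof}

\begin{remark}\label{rem:bias}
The function stated in \cite[Thm.~3.4]{H} is
\[
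\hat f(y)=\tilde g(Ty+b)/\|T\|^2+\iota_{\RR(T^*)}(y).
\]
For $\HH=\KK=\R$, $T=1$, $g=0$ and $b=1$, it vanishes identically, although $Ax=x+1$.
Formula \eqref{eq:explicit} gives the correct function $f(y)=-y$.

In general, put $d\coloneqq T^\dagger b\in\RR(T^*)$, so that $b=Td+Qb$.
By \eqref{eq:explicit} and \eqref{eq:adj}, the expressions $\hat f(y)$ and
$f(y+d)+\langle y,d\rangle_T$ differ by a constant. Hence
\[
\tfrac12\|x-y\|_T^2+\hat f(y)\qquad\text{and}\qquad\tfrac12\|x-(y+d)\|_T^2+f(y+d)
\]
differ by a term independent of $y$, and $\prox_{\hat f}=A-T^\dagger b$ on $\HT$.
The formula in \cite{H} is therefore valid exactly if $T^*b=0$.
The discrepancy comes from a shift of the variable by $b$ that is not undone after the
minimization. It affects neither \cite[Thm.~3.3]{H} nor the averagedness of the networks
studied there.
\end{remark}

\section{Application to Frame Soft Shrinkage}\label{sec:frame}

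Let $T\colon\HH\to\KK$ be the analysis operator of a frame, where $\KK=\ell_2$ or
$\KK=\R^n$. By the frame bounds, $T$ is bounded and injective and has closed range.
For $\lambda>0$, the proximity operator of $\lambda\|\cdot\|_1\in\Gamma_0(\KK)$ is the
soft shrinkage $(S_\lambda z)_k=\operatorname{sgn}(z_k)\max\{|z_k|-\lambda,0\}$.
Theorems~\ref{thm:main} and~\ref{thm:explicit} with $b=0$ give the shrinkage result of
\cite[Cor.~4.2]{H} in the following form.

\begin{corollary}
The frame soft shrinkage $T^\dagger S_\lambda T$ is the proximity operator on $\HT$ of
\[
f(y)=\frac{1}{\|T\|^2}\,\min_{T^\dagger z=y}
\bigl\{\lambda\|z\|_1+\tfrac12\operatorname{dist}\bigl(z,\RR(T)\bigr)^2\bigr\}.
\]
\end{corollary}

On the range of $A$, formula \eqref{eq:values} makes the minimization unnecessary.
We illustrate this with the example from \cite{GP} and \cite[Ex.~4.3]{H}.

\begin{example}
Let $T=(1,2)^{\mathrm T}$. Then $\|T\|^2=5$, $T^\dagger z=(z_1+2z_2)/5$ and
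\[
G(z)=\tfrac{\lambda}{5}\|z\|_1+\tfrac1{50}(2z_1-z_2)^2 .
\]
Write $p=S_\lambda Tx$ and $y=T^\dagger p$.
As $x$ runs through $[\lambda/2,\lambda]$, the point $y$ runs through $[0,2\lambda/5]$
and $p=(0,5y/2)^{\mathrm T}$.
For $x>\lambda$, we have $p=(x-\lambda,2x-\lambda)^{\mathrm T}$ and $y=x-3\lambda/5$.
Since $f(y)=G(p)$ and $f$ is even, we read off
\[
f(y)=\begin{cases}
\frac{\lambda}{2}|y|+\frac18y^2&\text{for }|y|\le\frac{2\lambda}{5},\\[0.5ex]
\frac{3\lambda}{5}|y|-\frac{\lambda^2}{50}&\text{for }|y|>\frac{2\lambda}{5},
\end{cases}
\]
in agreement with both references.
\end{example}

\section{Conclusions}\label{sec:concl}

The theorem of Hasannasab et al.\ follows directly from the variational inequality for
$\prox_g$. Adding $\frac12\|Q\cdot\|^2-\langle b,\cdot\rangle$ to $g$ moves the
subgradient at the proximal point into the range of $T$, where \eqref{eq:adj} converts it
into a subgradient on $\HT$. A supremum then supplies one convex, lower semi-continuous
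function that has all these subgradients.
The same argument covers $L^*\prox_g(L\cdot+b)$ for $\|L\|\le1$.
Weak compactness enters only when the function is to be written as an infimal convolution.

\begin{thebibliography}{10}

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes.
\newblock {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
\newblock Springer, New York, 2011.

\bibitem{CCS}
J.-F. Cai, R.~H. Chan, and Z.~Shen.
\newblock A framelet-based image inpainting algorithm.
\newblock {\em Applied and Computational Harmonic Analysis}, 24(2):131--149, 2008.

\bibitem{C18}
P.~L. Combettes.
\newblock Monotone operator theory in convex optimization.
\newblock {\em Mathematical Programming}, 170(1):177--206, 2018.

\bibitem{C23}
P.~L. Combettes.
\newblock Resolvent and proximal compositions.
\newblock arXiv:2209.06200, 2022.

\bibitem{CC}
P.~L. Combettes and D.~J. Cornejo.
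\newblock Variational analysis of proximal compositions and integral proximal mixtures.
\newblock arXiv:2408.07235, 2024.

\bibitem{Cor}
D.~J. Cornejo.
\newblock Parametrized families of resolvent compositions.
\newblock arXiv:2410.01090, 2024.

\bibitem{GP}
J.~A. Geppert and G.~Plonka.
\newblock Frame soft shrinkage operators are proximity operators.
\newblock arXiv:1910.01820, 2019.

\bibitem{H}
M.~Hasannasab, J.~Hertrich, S.~Neumayer, G.~Plonka, S.~Setzer, and G.~Steidl.
\newblock Parseval proximal neural networks.
\newblock arXiv:1912.10480, 2019.

\bibitem{M}
J.-J. Moreau.
\newblock Proximit\'e et dualit\'e dans un espace hilbertien.
\newblock {\em Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299, 1965.

\bibitem{R}
R.~T. Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, 1970.

\end{thebibliography}
\end{document}
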